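# A note on the causal orderings of translation-invariant systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal ordering of a finite complete structure does not depend on how equations are matched to variables. In this note we ask what happens when one stencil of equations is repeated at every point of $\mathbb Z^d$, as in a simulation model whose boundary conditions are still to be chosen. The ordering is then unique exactly when a certain polytope is a point. We determine which strongly coupled blocks occur under stationary random matchings: there are finitely many shapes, obtained recursively from the facets of that polytope. We deduce that no matching, however irregular, and no boundary conditions on a large grid, give a smaller largest block than the best matching that is the same at every point. This optimum is computable in polynomial time for fixed $d$ and unary offsets, and is NP-hard when $d$ varies. In particular, it is decidable whether all feedback loops can be avoided. Whether the short ones can be avoided is undecidable.

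## 1. Introduction

Simon's causal ordering [1] reads causal dependencies off a system of equations. Each equation is matched to one of its variables, which is then said to depend on the others in that equation. Variables that depend on one another form a *block* and must be solved for simultaneously. Gonçalves and Porto [2], following Nayak [3], base their efficient algorithm on the fact that all matchings lead to the same ordering. The proof follows a sequence of variables until one repeats, so it needs the system to be finite.

Their motivation is models with up to a million equations. A model often reaches that size by repeating a few equations, a *stencil*, over a grid in time and space. It is then natural to ask about the stencil itself. Which causal orderings does it allow, and how small can the blocks be made?

We first find when the ordering remains unique (§2). Our main results are a classification of the blocks (§3) and the theorem that a translation-invariant matching always minimizes the largest block (§4). The latter also determines the best boundary conditions, in this sense, for large finite grids.

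### 1.1. Informal Preliminaries

Euler's scheme for a predator–prey model has two equations for each $t\in\mathbb Z$:
$$f_t(x_{t+1},x_t,y_t),\qquad g_t(y_{t+1},x_t,y_t).$$
If we match $f_t\mapsto x_{t+1}$ and $g_t\mapsto y_{t+1}$, the past causes the future and each block has one variable. If we match $f_t\mapsto x_t$ and $g_t\mapsto y_t$, the future causes the past and the blocks are the pairs $\{x_t,y_t\}$. If we match $f_t\mapsto x_{t+1}$ and $g_t\mapsto y_t$, all variables fall into one block.

We shall see that there is no fourth ordering. In two or more dimensions a matching can vary across the grid like a tiling. One might therefore expect that some stencils admit small blocks only under aperiodic matchings. This turns out never to happen.

### 1.2. Related Work

**Causal ordering.** The finite theory [1, 2, 3, 5] amounts to the Dulmage–Mendelsohn decomposition [4]. Iwasaki and Simon [6] treat dynamic models with the direction of integration given. Sato, Sato and Matsuo [7] apply the decomposition to the finite local update of a numerical scheme. We know of no earlier treatment of our question, and we use none of the hardness claims of [2].

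**Recurrences.** When an invariant matching is given, Karp, Miller and Winograd [8] decide whether it has feedback loops, and this can be done in polynomial time [9]. Our recursion on facets is modeled on their decomposition, but here the matching is unknown and need not be periodic. For a single equation, it is classical that one can solve recursively from a corner of the stencil [10]. Our clocks are dual variables of an assignment problem, as are Pryce's offsets [11].

**Periodic matchings.** A periodic bipartite graph that has a perfect matching has an invariant one [12, 14]. Theorem 2 shows that any bound on block size can be kept as well. This includes the loop-free, or uniquely restricted [13], matchings.

**Dimers.** Our polytope is the Newton polytope of dimer theory. The difference between its interior and its boundary is known for planar periodic graphs [14] and for $\mathbb Z^3$ [15]. Lemma 3 follows the plan of the patching argument of Chandgotia, Sheffield and Wolfram [15], which compares the area of a separating surface with the flux through it. Our induction needs the lemma for every periodic graph, so we give a self-contained proof.

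## 2. The Causal Ordering Problem on a Lattice

Only the incidence of variables in equations will matter. We make no claim about numerical solvability or stability.

**Def. 1.** A **structure** is a bipartite graph of finite degrees on equations and variables, with an edge $(f,x)$ when $x$ appears in $f$. A **total causal mapping**, or just a mapping, is a bijection $\varphi$ from equations to variables that uses only edges. A structure is **complete** if it has a mapping.

For finite structures, Hall's theorem makes this equivalent to the counting conditions in [2].

**Def. 2.** The digraph $D_\varphi$ has an arc $x\to f$ for each edge $(f,x)$ and an arc $f\to\varphi(f)$ for each equation. The **causal ordering** is its reachability relation on variables. A **block** is a strongly connected component, and its **size** is its number of variables. A **feedback loop** is a simple directed cycle through at least two variables.

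**Proposition 1** ([3]; [2, Proposition 2]). *All mappings of a finite complete structure give the same causal ordering.*

**Def. 3.** A **stencil** $H$ is a finite set of triples $e=(i,j,s_e)$, with $1\le i,j\le n$ and **shift** $s_e\in\mathbb Z^d$. It defines a structure $\mathcal S$ with equations $f_i(z)$ and variables $x_j(z)$ for $z\in\mathbb Z^d$, where $x_j(z+s_e)$ appears in $f_i(z)$ for each triple. We call $z$ the **site** of a vertex and $f_i$ or $x_j$ its **type**. If $\mathcal S$ is complete, it is a **lattice structure** of **rank** $d$.

A mapping is *invariant* if it commutes with all translations, and *periodic* if it commutes with a subgroup of finite index. We view $H$ as a bipartite multigraph on the types, so that invariant mappings are its perfect matchings.

Write $B_L=\{-L,\dots,L\}^d$, and let $B_\rho$ contain all shifts. If a set $I$ of equation types has neighborhood $N$ in $H$, completeness gives $|I||B_L|\le|N||B_{L+\rho}|$ for every $L$. Hence $|I|\le|N|$, and an invariant mapping exists by Hall's theorem.

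**Problem 1.** Given the stencil of a lattice structure, find a mapping whose largest block is as small as possible.

### 2.1. Drift and Clocks

**Def. 4.** Let $J(z)$ be the sum of the shifts of the edges that $\varphi$ chooses for the equations at site $z$. The **drift** of a periodic mapping is the mean of $J$ over a period. The polytope $P=P(\mathcal S)$ is the convex hull of the drifts of invariant mappings. For a nonempty face $F$ of $P$, possibly $P$ itself, $\mathcal S_F$ is the spanning subgraph formed by the edges of invariant mappings with drift in $F$. Its stencil is $H_F$.

A *fractional matching* $w$ gives the edges of $H$ nonnegative weights that sum to $1$ at every vertex. Its drift is $\sum_e w_es_e$. By Birkhoff's theorem, $w$ is a convex combination of perfect matchings. Therefore
$$\text{the drift of } w \text{ lies in } P, \text{ and if it lies in } F \text{ then } w \text{ is supported on } H_F. \tag{1}$$

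**Lemma 1.** *Let $c\in\mathbb R^d$, and let $F$ be the face of $P$ that maximizes $\langle c,\cdot\rangle$. There is a real function $\tau$ on the vertices of $\mathcal S$, called a **clock**, such that:*

- *$\tau(v+z)=\tau(v)+\langle c,z\rangle$ for all vertices $v$ and translations $z$;*
- *$\tau(x)\le\tau(f)$ on every edge $(f,x)$, with equality exactly on the edges of $\mathcal S_F$.*

*If $\varphi$ uses only edges of $\mathcal S_F$, its blocks are the blocks of its restrictions to the connected components of $\mathcal S_F$.*

**Proof.** Maximize $\sum_e w_e\langle c,s_e\rangle$ over fractional matchings. The dual program minimizes $\sum_i a_i+\sum_j a'_j$ subject to $a_i+a'_j\ge\langle c,s_e\rangle$. By strict complementarity [16, §7.9], some dual optimum is tight exactly on the edges that are positive in some primal optimum. By (1), these are the edges of $H_F$. Put
$$\tau(f_i(z))=a_i+\langle c,z\rangle,\qquad \tau(x_j(z))=-a'_j+\langle c,z\rangle.$$
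If $\varphi$ uses only $\mathcal S_F$, then $\tau$ never decreases along an arc of $D_\varphi$. So closed walks use only edges of $\mathcal S_F$. $\Box$

Let $C$ be a component of $\mathcal S_F$, and put $\Lambda_C=\{z:C+z=C\}$. Since $\tau$ is constant on $C$,
$$c\perp\Lambda_C. \tag{2}$$
Two vertices of $C$ of the same type differ by an element of $\Lambda_C$. Choosing a basis of $\Lambda_C$ and one vertex of each type in $C$ therefore makes $C$ a lattice structure, whose rank is that of $\Lambda_C$. Other choices change $P(C)$ only by a lattice-preserving affine map. If the rank is $0$, then $C$ has at most $n$ variables.

### 2.2. When the Ordering Is Unique

**Proposition 2.** *For a lattice structure, the following are equivalent:*

*(a) all mappings give the same causal ordering;*

*(b) $P$ is a point;*

*(c) every variable appears in a finite set of equations that contains exactly as many variables as equations.*

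**Proof.** (a)⇒(b). Suppose $P$ is not a point. Choose $c$ with a unique maximizer $p$ in $P$, and invariant mappings $\varphi,\varphi'$ with drifts $p$ and $p'\ne p$. Their symmetric difference in $H$ splits into alternating cycles. For each cycle, let $\lambda$ be the sum of its $\varphi'$-shifts minus the sum of its $\varphi$-shifts. These vectors add up to $p'-p$, so one has $\langle c,\lambda\rangle<0$. That cycle lifts to a path of $D_{\varphi'}$ from a variable $x$ to $x+\lambda$. The clock excludes such a path in $D_\varphi$.

(b)⇒(c). Now (2) holds for every $c$, so the components of $\mathcal S_P$ are finite. Fix an invariant mapping and the clock for $c=0$, which takes finitely many values. Each component is entered by finitely many arcs, all from smaller clock values. By induction on the clock value, each variable is reachable from finitely many vertices. The equations among them form the required set.

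(c)⇒(a). Every mapping sends such a set of equations onto its variables. No arc enters this finite substructure, so Proposition 1 applies inside it. $\Box$

## 3. Strongly Coupled Blocks and their Classification

**Def. 5.** A lattice structure is **irreducible** if it is connected and every edge is used by some invariant mapping.

Every component of every $\mathcal S_F$ is irreducible.

**Lemma 2.** *Let $\mathcal S$ be irreducible of rank $d$. If $d=0$, then $\mathcal S$ is a single block. If $d\ge1$, then $\dim P=d$, and for every facet $F$ the components of $\mathcal S_F$ have rank less than $d$.*

**Proof.** If $d=0$, each edge outside $\varphi$ belongs to another mapping. It thus lies on an alternating cycle, which is a directed cycle of $D_\varphi$. Connectedness gives a single block.

If $\langle c,\cdot\rangle$ is constant on $P$, then (2) with $C=\mathcal S$ gives $c=0$. So $\dim P=d$. A facet is defined by some $c\neq0$, and (2) bounds the rank. $\Box$

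**Def. 6.** The **cells** of $\mathcal S$ are the components of $\mathcal S_P$ and, recursively, the components of $C_F$, where $C$ is a cell of positive rank and $F$ is a facet of $P(C)$. A cell is **thin** if it has rank $1$ and its polytope is a segment of length $1$.

By Lemma 2, there are finitely many cells up to translation.

**Def. 7.** The **width** $\beta(C)$ of a cell of rank $0$ is its number of variables. For a cell of positive rank,
$$\beta(C)=\min_{F\text{ facet of }P(C)}\ \ \max_{C'\text{ component of }C_F}\beta(C').$$
The width $\beta(\mathcal S)$ is the largest width of a component of $\mathcal S_P$.

**Example 1.** The explicit scheme for the heat equation relates $u(t+1,j)$ to $u(t,j-1)$, $u(t,j)$ and $u(t,j+1)$. Its polytope is the triangle with vertices $(1,0)$ and $(0,\pm1)$. One facet splits the plane into the rows of constant $t$, whose polytopes have length $2$. The other two split it into diagonals, which are thin. The cells of rank $0$ have one variable each. $\Box$

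### 3.1. Interior Drift

Let $J_K(z)$ be the mean of $J$ over $z+B_K$. We say that $\varphi$ has **steady drift** $p$ if
$$\lim_{K\to\infty}\ \limsup_{L\to\infty}\ \frac1{|B_L|}\sum_{z\in B_L}|J_K(z)-p|=0 .$$
The drift of a periodic mapping is steady.

**Lemma 3.** *Let $\mathcal S$ be irreducible of positive rank. If $\varphi$ has steady drift in the interior of $P$, then $\mathcal S$ is a single block under $\varphi$.*

**Proof.** We show that the set of ancestors of a vertex has $o(L^{d-1})$ boundary edges in $B_L$, and that a boundary this small must be empty. See Appendix A. $\Box$

In rank one this describes every mapping.

**Proposition 3.** *Let $\mathcal S$ be irreducible of rank $1$, with $P=[p_-,p_+]$. Every mapping has a steady drift, which is an integer in $P$. All mappings of drift $p_+$ give one causal ordering and all those of drift $p_-$ give another, both with finite blocks. Every other mapping gives a single block. If $p_+-p_-\ge2$, some periodic mapping is of this third kind.*

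**Proof.** The number of matched edges that cross a level of the clock is the same at all levels. See Appendix B. $\Box$

### 3.2. The Classification

A **stationary** mapping is a random mapping whose law is invariant under translations. A periodic mapping, translated uniformly at random over its period, is an example.

**Theorem 1.** *Let $\mathcal S$ be a lattice structure.*

*(i) Under any stationary mapping, almost surely every block is a cell that is not thin, and some block has size at least $\beta(\mathcal S)$.*

*(ii) Every cell that is not thin is a block of some periodic mapping.*

**Proof.** We prove (i) here and (ii) in Appendix C. The probabilities that edges are used form a fractional matching $w$ with drift $p=\mathbb E J(0)$. By (1), the mapping almost surely uses only $\mathcal S_P$. Its restriction to a component $C$ is stationary under $\Lambda_C$. By Lemma 1, it suffices to treat irreducible $\mathcal S$.

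We use induction on the rank, with rank $0$ given by Lemma 2. By ergodic decomposition we may assume that the law is ergodic. The ergodic theorem for $\mathbb Z^d$ [17] says that averages of a bounded observable over $B_L$ converge almost surely to its expectation. Applied to each $|J_K-p|$ and to $J$, it shows that the mapping almost surely has steady drift $p$.

Suppose $p$ is interior to $P$. By Lemma 3, the only block is the infinite cell $\mathcal S$. It is not thin, because in rank $1$ the interior point $p$ is an integer by Proposition 3.

Otherwise $p$ lies on a facet $F$, and by (1) the mapping almost surely uses only $\mathcal S_F$. Its blocks are those of its restrictions to the countably many components $C'$ of $\mathcal S_F$. Each restriction is stationary under $\Lambda_{C'}$, and each $C'$ has smaller rank. By induction all blocks are cells that are not thin, and some block has size at least $\max_{C'}\beta(C')\ge\beta(\mathcal S)$. $\Box$

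**Example 1** (continued). The blocks that occur under stationary mappings of the heat scheme are single variables, whole rows and the whole plane. $\Box$

## 4. The Best Causal Ordering and its Complexity

### 4.1. Arbitrary Mappings and Finite Grids

**Def. 8.** An **$L$-truncation** of $\mathcal S$ is a finite complete structure that includes all equations with sites in $B_L$, each with all its variables. Its other equations, called **added**, are arbitrary.

Added equations may be initial conditions, periodic boundary conditions or global constraints, and they may involve any variables.

**Theorem 2.** *Let $\mathcal S$ be a lattice structure of rank $d\ge1$ and width $\beta$.*

*(i) Every mapping of $\mathcal S$ has a block of size at least $\beta$. Some invariant mapping has no larger block.*

*(ii) For all large $L$, every $L$-truncation has a block of size at least $\beta$. For every $L$, some $L$-truncation has no larger block and adds only equations of the form $x=\text{constant}$.*

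*(iii) Fix $b$. Uniformly over $L$-truncations, only $o(L^d)$ variables with sites in $B_L$ lie in blocks of size at most $b$ that are not cells. In particular, only $o(L^d)$ of them lie in blocks of size between $n+1$ and $b$.*

**Proof.** *Upper bounds.* We construct an invariant mapping of each cell $C$ by induction on the rank. In rank $0$ take any mapping. Otherwise take a facet $F$ attaining $\beta(C)$, apply the induction to one component from each $\Lambda_C$-orbit of components of $C_F$, and translate. By Lemma 1 the blocks have size at most $\beta(C)$. Combining the components of $\mathcal S_P$ in the same way gives an invariant mapping $\varphi$ as in (i).

For (ii), keep the equations with sites in $B_L$. Add $x=\text{constant}$ for each of their variables that is not the image of one of them under $\varphi$. Every resulting block has size $1$ or lies inside a block of $\varphi$.

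*A stationary limit.* Consider $L$-truncations with mappings $\varphi_L$, along a sequence $L\to\infty$. For (i), use instead $\mathcal S$ itself and one fixed mapping. Let $M_L$ be the set of edges chosen for the equations with sites in $B_L$. Call a variable with site in $B_{L+\rho}$ *exceptional* if $M_L$ does not cover it. The number of these is
$$n(|B_{L+\rho}|-|B_L|)=O(L^{d-1}).$$

Let $\mu_L$ be the law of $M_L-z$ for a uniform $z\in B_L$. The space of edge sets is compact in the product topology, so a subsequence converges weakly to a law $\mu$. This law is translation invariant, since a fixed translation changes only $o(|B_L|)$ sites of $B_L$. Each fixed vertex is covered exactly once with $\mu_L$-probability $1-O(1/L)$. Thus $\mu$ is the law of a stationary mapping.

*Lower bounds.* By Theorem 1, under $\mu$ there is almost surely a block of size at least $\beta$. Hence some finite set of matched edges already puts $\beta$ variables in one block. There are countably many such sets, so one of them is present with positive probability. This event depends on finitely many edges, so it has positive $\mu_L$-probability for large $L$ in the subsequence. Then $\varphi_L$ has a block of size at least $\beta$. This proves (i) and excludes an infinite sequence of counterexamples to (ii).

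*Part (iii).* Suppose it fails along our sequence. Consider a block that contains both an added equation and a variable with site in $B_L$. Follow a path from the equation to the variable backwards. The first added equation met is matched to an exceptional variable. So there are only $O(L^{d-1})$ such blocks.

The remaining blocks in question are connected subsets of $\mathcal S$ of size at most $b$, and have finitely many shapes. Passing to a further subsequence, there are $\varepsilon>0$ and a finite set $Q$, not a cell, such that $Q+z$ is one of these blocks for at least $\varepsilon|B_L|$ sites $z\in B_L$.

Define the digraph of any edge set as in Def. 2, with that set in place of $\varphi$. For large $r$, let $E_r$ be the event that $Q$ is a strong component of this digraph restricted to the sites in $B_r$. It depends on finitely many edges, and $\mu_L(E_r)\ge\varepsilon$. Hence $\mu(E_r)\ge\varepsilon$. The events $E_r$ decrease to the event that $Q$ is a block, which contradicts Theorem 1. $\Box$

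### 4.2. Computing the Best Ordering

By Theorem 2, Problem 1 is solved by running Algorithm 1 on each component of $H_P$. Polytopes of substencils are computed with the original shifts.

**Algorithm 1.** BEST$(H)$, for a connected stencil in which every edge lies in a perfect matching.

1. If $P(H)$ is a point, return any perfect matching. Its value is the number of variable types in $H$.
2. For each facet $F$ of $P(H)$, run BEST on every component of $H_F$. Form the union of the returned matchings, and give it the largest returned value.
3. Return a union of least value.

We also consider two decision problems.

> **(Loop-Free Mapping).** Given the stencil of a lattice structure, is there a mapping with no feedback loop?
>
> **(Short-Loop-Free Mapping).** Given the same input, is there a mapping with no feedback loop through at most six variables?

**Theorem 3.**

*(i) For fixed $d$ and shifts written in unary, Problem 1 and Loop-Free Mapping are solvable in polynomial time.*

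*(ii) When $d$ is part of the input, Loop-Free Mapping is NP-complete, even if every shift is zero or a unit vector.*

*(iii) Short-Loop-Free Mapping is undecidable for $d=2$.*

**Proof.** We prove (i) here and the rest in Appendix D. Each substencil met by the algorithm lifts to the translates of one cell $C$. Choose representatives in $C$ at sites $z_i$ for equations and $z'_j$ for variables. This replaces $s_e$ by $s_e+z_i-z'_j$, which adds the same vector to the drift of every perfect matching. So the algorithm works with a translate of $P(C)$, and it evaluates Def. 7.

The vertices of each polytope are integer points of $[-n\rho,n\rho]^d$. We test each such point for membership by a linear program. In fixed dimension, we can then list the polynomially many facets in polynomial time. One more linear program per edge finds $H_F$. The recursion has depth at most $d$ by Lemma 2. Finally, a loop-free mapping exists exactly when $\beta=1$. $\Box$

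**Remark 1.** Part (iii) shows that Theorem 2 does not follow from compactness and averaging alone. Avoiding short loops is also a closed, translation-invariant condition. Yet some stencils meet it only aperiodically, since otherwise we could decide it by searching in parallel for a periodic solution and a finite obstruction. $\Box$

## 5. Conclusions

We have studied the causal orderings of a model before its boundary conditions are fixed. In summary:

- By Proposition 2, the ordering is unique exactly when the drift polytope is a point. By Proposition 3, an irreducible model of rank one has two or three orderings.
- By Theorem 1, the blocks of stationary mappings are exactly the cells that are not thin.
- By Theorem 2, an invariant mapping minimizes the largest block, among all mappings and among all completions of a large grid.
- By Theorem 3, this optimum can be computed efficiently in fixed dimension.

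Theorem 1 does not classify the exceptional blocks of non-stationary mappings. Also, our proof of Theorem 2 gives no explicit threshold for $L$ and no rate for the $o(L^d)$ term.

## Appendix A. Proof of Lemma 3

Let $p$ be the steady drift. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. Implied constants depend only on $\mathcal S$, $p$ and $\chi$, and $L$ is large.

**Setup.** The average $w^\circ$ of all perfect matchings of $H$ is positive on every edge. Let $p^\circ$ be its drift. For small $\varepsilon>0$, the point $(p-\varepsilon p^\circ)/(1-\varepsilon)$ lies in $P$, so it is the drift of a fractional matching $w'$. Then $w=\varepsilon w^\circ+(1-\varepsilon)w'$ has drift $p$, and all its weights are at least some $\delta>0$. Lift $w$ to $\mathcal S$, and let $m$ be the indicator of the edges used by $\varphi$.

Fix a vertex, and let $u$ be the indicator of the vertices from which it is reachable, itself included. It suffices to show that $u$ is constant. On each edge $(f,x)$ we have $u(x)\ge u(f)$, with equality if $\varphi(f)=x$. Call the edge *cut* if $u(x)>u(f)$. Let $\pi(L)$ count the cut edges whose variable has site in $B_L$, and put $\theta(L)=\pi(L)/L^{d-1}$.

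Put $U(z)=u(x_1(z))$. Call $z$ *mixed* if $u$ is not constant on the vertices with sites in $z+B_1$. By connectedness and translation invariance, these vertices are joined by paths within $z+B_R$, for a fixed $R$. So each mixed site is within distance $R$ of the variable of a cut edge, and
$$\#\{\text{mixed sites in }B_{3L}\}=O(\pi(4L)). \tag{A.1}$$

**Step 1: $\theta$ is bounded.** For a vertex $v$ at site $z$, put $\eta(v)=\chi(z/L)$. Let $a\in\{0,1\}$ and $h=\eta\cdot(u-a)$. Both $w$ and $m$ sum to $1$ at each vertex, and $h$ has finite support. Therefore
$$\sum_{e=(f,x)}(w_e-m_e)\big(h(x)-h(f)\big)=0 .$$
Substitute
$$h(x)-h(f)=\eta(x)\big(u(x)-u(f)\big)+\big(u(f)-a\big)\big(\eta(x)-\eta(f)\big).$$
Since $m$ vanishes on cut edges, we obtain
$$\delta\,\pi(L)\le\sum_{e=(f,x)}(m_e-w_e)\big(u(f)-a\big)\big(\eta(x)-\eta(f)\big). \tag{A.2}$$
Only equations with sites in $B_{3L}$ contribute, and $\eta(x)-\eta(f)=O(1/L)$. Let $V(L)$ be the minimum over $a$ of the number of those equations with $u(f)\ne a$. Then
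$$\pi(L)=O(V(L)/L). \tag{A.3}$$
In particular $\pi(L)=O(L^{d-1})$. By (A.1), $B_{3L}$ has $O(L^{d-1})$ mixed sites.

**Step 2: $\theta(L)\to0$.** Take $a=0$ in (A.2). For an equation $f$ at site $z$, replace $u(f)$ by $U(z)$. Only mixed sites are affected, so the sum changes by $O(L^{d-2})$. Next replace $\eta(x)-\eta(f)$ by $\langle\nabla\chi(z/L),s_e\rangle/L$. By Taylor's theorem this also costs $O(L^{d-2})$.

Over the edges of the equations at site $z$, we have $\sum(m_e-w_e)s_e=J(z)-p$. With $A(z)=U(z)\nabla\chi(z/L)$, it follows that
$$\delta\,\pi(L)\le\frac1L\sum_z\langle A(z),J(z)-p\rangle+O(L^{d-2}). \tag{A.4}$$

The field $A$ is bounded and supported in $B_{2L}$. Under a unit step it changes by $O(1)$ at mixed sites and by $O(1/L)$ elsewhere. Summing over sites and using the triangle inequality gives
$$\sum_z|A(z-y)-A(z)|=O(KL^{d-1})\qquad(y\in B_K,\ K\ge1).$$
Now $J$ is bounded, and $\sum_z\langle A(z),J(z+y)\rangle=\sum_z\langle A(z-y),J(z)\rangle$. Averaging over $y\in B_K$, we may replace $J$ by $J_K$ in (A.4) at a cost of $O(KL^{d-2})$. Thus
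$$\theta(L)=O\Big(L^{-d}\sum_{z\in B_{2L}}|J_K(z)-p|+\frac KL\Big).$$
Let $L\to\infty$ and then $K\to\infty$. Steady drift gives $\theta(L)\to0$.

**Step 3: there are no cut edges.** If $d=1$, then $\pi=\theta$ is nondecreasing and tends to $0$, so it vanishes.

Let $d\ge2$. We use the following consequence of the edge-isoperimetric inequality for the grid [18]. A set of $k$ points that fills at most half of a $d$-dimensional cubic grid has at least $k^{1-1/d}$ edges to the rest of that grid.

Adjacent sites on which $U$ differs are mixed. By (A.1), the rarer value of $U$ on $B_{3L}$ therefore occurs $O(\pi(4L)^{d/(d-1)})$ times. At unmixed sites, $u$ agrees with $U$ on all equations. Using (A.1) again, $V(L)=O(\pi(4L)^{d/(d-1)})$. Then (A.3) becomes
$$\theta(L)=O\big(\theta(4L)^{d/(d-1)}\big).$$
The exponent exceeds $1$ and $\theta\to0$, so $\theta(L)\le\theta(4L)$ for all large $L$. Iterating gives $\theta(L)\le\theta(4^kL)\to0$. Hence no edge is cut, and $u$ is constant because $\mathcal S$ is connected. $\Box$

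## Appendix B. Proof of Proposition 3

Let $\tau$ be the clock for $c=1$, and let $\psi$ be an invariant mapping of drift $p_+$. Given any mapping $\varphi$ and a real $t$, let $N_t$ count the equations with $\tau(\varphi(f))\le t<\tau(f)$. This number is finite.

Since $\psi$ preserves $\tau$, each finite slab $t<\tau\le t'$ has as many equations as variables. So the equations of the slab that $\varphi$ matches below it are as many as the variables of the slab that it matches above it. Adding the matched edges that jump over the slab gives $N_t=N_{t'}$. Call the common value $N$.

We evaluate in two ways the sum of $\tau(f)-\tau(\varphi(f))$ over the equations in a window $W$ of $k$ consecutive sites.

- The intervals $[\tau(\varphi(f)),\tau(f))$, over all equations, cover every real number $N$ times. Each lies within bounded distance of the site of $f$. So the sum is $Nk+O(1)$.
- The images of the equations in $W$ are the variables in $W$, with $O(1)$ exceptions. The dual optimum in Lemma 1 has value $p_+$. So the sum is $kp_+-\sum_{z\in W}J(z)+O(1)$.

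Both estimates are uniform in $W$, so $\varphi$ has steady drift $p_+-N$. The same argument with $c=-1$ shows that this drift is at least $p_-$.

If the drift is $p_+$, then $N=0$ and $\varphi$ uses only $\mathcal S_{\{p_+\}}$. By Lemmas 1 and 2, its blocks are the components of that graph, which are finite. The blocks determine the ordering, because the arcs between distinct blocks are exactly the arcs $x\to f$ of the edges between them. The same holds for $p_-$. These two orderings differ by the proof of (a)⇒(b) in Proposition 2. Any other drift gives a single block by Lemma 3.

Finally, let $\psi'$ be invariant with drift $p_-$. Some alternating cycle of $\psi$ and $\psi'$ in $H$ has displacement $\lambda\ne0$. It lifts to a two-way infinite path that is invariant under $\lambda$. Along this path, directed as in $D_\psi$, the clock is nondecreasing and runs from $-\infty$ to $\infty$. Switching from $\psi$ to $\psi'$ on this one path therefore gives a periodic mapping with $N=1$. Its drift $p_+-1$ is interior when $p_+-p_-\ge2$. $\Box$

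## Appendix C. Proof of Theorem 1(ii)

**A mapping of the cell.** Let $C$ be a cell that is not thin. We first find a periodic mapping of $C$ with a single block. Ranks $0$ and $1$ are covered by Lemma 2 and Proposition 3.

Suppose the rank is $k\ge2$. We claim that the drifts of periodic mappings are closed under midpoints. Let $\varphi,\varphi'$ be invariant under a common finite-index subgroup $\Gamma\cong\mathbb Z^k$. Their symmetric difference consists of cycles and two-way infinite paths. The stabilizer $T\le\Gamma$ of such a component is a torsion-free group of its automorphisms, so it is trivial or cyclic. The $\Gamma$-orbit of the component thus splits into $|\Gamma/(2\Gamma+T)|$ orbits of $2\Gamma$. This number is $2^k$ or $2^{k-1}$, hence even.

In each $\Gamma$-orbit, switch from $\varphi$ to $\varphi'$ on half of these smaller orbits. The result is invariant under $2\Gamma$, and its drift is the midpoint of the two drifts. This proves the claim.

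Periodic drifts include the vertices of $P(C)$, so they are dense in $P(C)$. One of them is interior, and Lemma 3 applies.

**Extension.** Let $C$ be a component of $\mathcal S_F$, with a mapping invariant under a finite-index subgroup $\Gamma\le\Lambda_C$. Let $q$ be the index of $\Gamma$ in $\mathbb Z^d\cap\operatorname{span}\Lambda_C$. Then $q\mathbb Z^d\cap\Lambda_C\subseteq\Gamma$, so the mapping can be copied consistently to all translates of $C$ by $q\mathbb Z^d$. On the other components, use an invariant mapping with drift in $F$.

The resulting mapping of $\mathcal S$ is periodic, and by Lemma 1 it keeps the blocks inside $C$. Repeating this extension up the recursion of Def. 6 completes the proof. $\Box$

## Appendix D. Proof of Theorem 3(ii) and (iii)

**The construction.** Let $\Phi$ be a CNF formula with three literal occurrences per clause, in which each Boolean variable occurs at least once and finitely often. We build a structure $G(\Phi)$.

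For each Boolean variable take a *ring*, an even cycle that alternates between equations and variables. Its two perfect matchings stand for true and false. For each occurrence, mark an edge in the matching that makes the literal false. Make the rings long enough that consecutive marked edges are separated by at least $13$ unmarked edges.

Consider a clause with marked edges $(f_i,x_i)$, $i\in\mathbb Z/3$. For each $i$, add two paths
$$x_i - g - y - f_{i+1},\qquad x_i - g' - y' - f_{i+1},$$
with new equations $g,g'$ and new variables $y,y'$. The three marked edges and six paths form the *gadget* of the clause. Gadgets are vertex-disjoint.

**Claim.** *$\Phi$ is satisfiable if and only if $G(\Phi)$ has a mapping with no feedback loop inside a gadget.*

If $\varphi(g)\ne y$, then $\varphi(g)=x_i$, $\varphi(f_{i+1})=y$ and $\varphi(g')=y'$. This creates the loop
$$x_i\to g'\to y'\to f_{i+1}\to y\to g\to x_i .$$
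The same holds with the two paths exchanged. So we need only consider mappings that use the middle edge of every added path. These correspond exactly to truth assignments, and in particular $G(\Phi)$ is complete.

Under such a mapping, a loop can traverse an added path only from $x_i$ to $f_{i+1}$. It can continue inside the gadget only if $\varphi(f_{i+1})=x_{i+1}$. A gadget therefore contains a loop exactly when all three marked edges are used, that is, when its clause is false. That loop has six variables. The claim follows.

**Part (ii).** For a finite $\Phi$, use $G(\Phi)$ as a stencil. Give gadget edges shift $0$, and give every unmarked ring edge its own unit vector. By Theorem 2, we need only consider invariant mappings.

A feedback loop traverses matched edges only from equation to variable, and unmatched edges only in the other direction. So it traverses all copies of a stencil edge in the same direction. Its total displacement is zero, and hence it uses no edge with a private unit vector. It therefore lies inside a copy of a gadget. By the claim, a loop-free mapping exists exactly when $\Phi$ is satisfiable.

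For membership in NP, guess an invariant mapping, again by Theorem 2. Form a digraph on the variable types. Each unmatched stencil edge $(f,x)$ gives an arc from $x$ to $\varphi(f)$, labeled by its displacement. A feedback loop exists exactly when some nonempty closed walk has label sum zero. This can be tested in polynomial time, with $d$ part of the input [9].

**Part (iii).** A $\mathbb Z^2$-periodic 3-CNF formula consists of finitely many clauses and all their translates. Satisfiability of such formulas is undecidable ([19]; see also [12, Theorem 3.3]). Carrying out the construction identically at every site makes $G(\Phi)$ a lattice structure of rank $2$.

A loop that uses an unmarked ring edge must traverse a whole stretch of at least $13$ edges, since the inner vertices of the stretch have degree $2$. So every loop through at most six variables lies inside a gadget. The loops exhibited in the proof of the claim have three or six variables. Thus $\Phi$ is satisfiable exactly when some mapping has no feedback loop through at most six variables. $\Box$
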